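# A prediction-error limit on detecting causal interactions with passive reporters in linear gene networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Joly-Smith et al. showed that a passive copy Y of a gene X can reveal an effect of X on a third component Z through the violation of a covariance invariant. Large extrinsic variability makes such violations hard to detect. We determine how far better statistics, or more reporters of the promoter of X, can overcome this problem. We work in the linear noise approximation, let the ratio of extrinsic to intrinsic variance grow, and require tests to remain valid under unknown feedback.

With the original design, testing the invariant is asymptotically optimal, provided the extrinsic fluctuations of X and Z are linearly independent. Reporters with other lifetimes can do much better, but only up to an exact limit. When Z is a noisy linear read-out of a gene without feedback, the best achievable number of cells is asymptotically proportional to the part of the extrinsic noise that cannot be forecast from its own past. This part is a geometric mean of the noise spectrum. The lower bound holds even if the entire history of the transcription rate is observed. For exponentially correlated noise, a direct target with the lifetime of X, and a bright copy Y, one extra reporter comes within a factor 4/3 of the limit.

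## Introduction

Correlations between two genes do not reveal whether one regulates the other. Joly-Smith et al. [1] addressed this with a variant of the dual reporter assay [2]. If Y is a passive copy of X, and X does not affect Z, then

$$\eta_{xz}=\eta_{yz},\qquad\text{where }\ \eta_{xz}=\frac{\mathrm{Cov}(x,z)}{\langle x\rangle\langle z\rangle}. \tag{1}$$

This holds whatever confounding and feedback are present. However, their experiments detected only two of four known interactions. They attributed the misses to variability that was large compared with the intrinsic noise of X. This leaves open whether the fault lies with the statistic, with the choice of reporter, or with passive reporters as such.

The closest earlier work uses reporters to study feedback. Kobayashi et al. [3] estimate loop gains from a passive replica. Joly-Smith, Wang and Hilfinger [4] use unequal lifetimes to detect feedback and periodic driving, and a third reporter to calibrate lifetimes. Grunberg and Del Vecchio [5] certify when exact stationary distributions distinguish specified networks. Filtering and information theory have also been used to bound noise suppression [6,7]. We know of no previous lower bound on the number of cells needed for the causal test of [1].

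Here we give such bounds, together with tests that attain them. Reporters whose lifetimes differ from that of X allow extrinsic noise to be subtracted from Z without any bias from feedback. For linear cascades under strong extrinsic noise, this subtraction removes everything except one forecast error. We then construct a non-causal network which shows that no test can avoid the cost of that error.

The identity behind the subtraction is exact for nonlinear reaction networks. The optimality results are asymptotic and concern Gaussian fluctuations at large abundances.

## Results

### Reporters with unequal lifetimes give corrections that feedback cannot bias

We measure time in lifetimes of X. Consider X, its copy Y, and $k\ge0$ further reporters $W_j$, with reactions

$$
\begin{aligned}
&x\xrightarrow{R}x+1, &&y\xrightarrow{\alpha R}y+1, &&w_j\xrightarrow{\alpha_jR}w_j+1,\\
&x\xrightarrow{x}x-1, &&y\xrightarrow{y}y-1, &&w_j\xrightarrow{\beta_jw_j}w_j-1.
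\end{aligned}\tag{2}
$$

The rate $R$ may depend on the past of X and of the rest of the cell, whose dynamics are unspecified and need not be Markovian. The reporters are passive: they affect nothing else.

We call a choice of the known positive constants $\alpha,\alpha_j,\beta_j$ a *panel*. Passive reporters with equal lifetimes can be pooled without loss, so we take $1,\beta_1,\dots,\beta_k$ distinct. The design of [1] has $k=0$.

Put $w_0=x+y$, $\beta_0=1$ and $g_j=\beta_j/(1+\beta_j)$. We call weights $c_0,\dots,c_k$ *admissible* if $\sum_jc_jg_j=0$.

**Proposition 1:** in every stationary network of the form (2) in which $R$ and the observed abundances have positive means and finite second moments,

$$\eta_{xw_j}-\eta_{yw_j}=g_j(\eta_{xR}-\eta_{yR}),\qquad j=0,\dots,k. \tag{3}$$

Hence, for admissible weights,

$$\mathrm{Cov}\Big(\frac{x}{\langle x\rangle}-\frac{y}{\langle y\rangle},\ \frac{z}{\langle z\rangle}-\sum_jc_j\frac{w_j}{\langle w_j\rangle}\Big)=\eta_{xz}-\eta_{yz}. \tag{4}$$

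All proofs are in the Supplementary Information (SI). Eq. (3) is a fluctuation balance relation of the kind derived in [4,8]. We use it as a control variate, a standard way to reduce variance in simulation [9]. The correction in Eq. (4) leaves the violation of Eq. (1) unchanged, but can greatly reduce its sampling error.

**Proposition 2:** let $R=\Omega(1+A\cos(\omega t+\theta))$, with $0<A\le1$, $\omega>0$ and uniform phase $\theta$. Let Z be made at rate $\ell x$ and degraded at rate $\gamma z$. Consider the product of the two centred variables in Eq. (4), as $\Omega\to\infty$. With $c=0$, its variance divided by its squared mean is of order $\Omega$. For any panel with $k=2$, some admissible weights keep this ratio bounded.

### Counting the cells needed in linear networks

Write $\tilde x,\tilde y,\tilde w_j,\tilde z$ and $u$ for the relative deviations of $x,y,w_j,z$ and $R$ from their means, multiplied by $\sqrt{\langle x\rangle}$. Let $L_\beta f(t)=\int_0^\infty\beta e^{-\beta s}f(t-s)\,ds$. The linear noise approximation of Eq. (2) is

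$$\tilde x=L_1u+m,\qquad \tilde y=L_1u+n_0,\qquad \tilde w_j=L_{\beta_j}u+n_j\quad(j\ge1), \tag{5}$$

where $dm=-m\,dt+\sqrt2\,dM$. The standard Brownian motion $M$ represents the random births and deaths of X.

A *linear network* is a centred stationary Gaussian process $(u,m,\tilde z)$, with $u$ mean-square continuous, whose past is independent of the future increments of $M$. The reporter noises $n_j$ are centred Gaussians, independent of each other and of this process. Their variances are $1/\alpha$ for $j=0$ and $\beta_j/\alpha_j$ otherwise. Cells are observed at time zero, and variables without a time argument refer to that time.

A linear network is *null* if $\tilde z$ is independent of $M$, as happens when X does not affect Z. Feedback from X to $u$ is allowed.

Fix error rates $a,b\in(0,\tfrac12)$. A test is *valid* if it rejects with probability at most $a$ in every null network. Set

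$$K=\big(\Phi^{-1}(1-a)+\Phi^{-1}(1-b)\big)^2,$$

where $\Phi$ is the standard normal distribution function. For $a=2.5\%$ and $b=20\%$, $K\approx7.85$.

We consider causal networks driven by an extrinsic signal whose variance is proportional to $F$:

$$u=\sqrt F\,r+u^\circ,\qquad \tilde z=\sqrt F\,\zeta+z^\circ. \tag{6}$$

Here $(r,\zeta)$ and $(u^\circ,z^\circ,m)$ are independent centred stationary Gaussian processes that do not depend on $F$. This form allows both feedback and confounding. We assume that the scaled violation of Eq. (1), $v=\mathrm{Cov}(m,z^\circ)$, is nonzero.

Let $N(F)$ be the least number of independent cells for which some valid test rejects with probability at least $1-b$ in network (6). The test may be tailored to that network, which only strengthens our lower bounds.

### The covariance test is optimal for the original design

Let $\lambda_j=L_{\beta_j}r$ and

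$$d^2=\min_{c\ \text{admissible}}\mathrm{Var}\Big(\zeta-\sum_{j=0}^kc_j\lambda_j\Big). \tag{7}$$

The *corrected test* is the one-sided Pearson correlation test between $\tilde x-\tilde y$ and $\tilde z-\sum_jc_j\tilde w_j$. It uses minimizing weights and the direction given by the sign of $v$.

**Theorem 1:** fix a panel and a network of the form (6), and let $F\to\infty$.

1. The corrected test is valid. If $d=0$, it needs a bounded number of cells. If $d>0$, the number it needs is

$$(1+o(1))\,K\Big(1+\frac1\alpha\Big)\frac{d^2}{v^2}\,F. \tag{8}$$

2. If $\lambda_0,\dots,\lambda_k,\zeta$ are linearly independent, then $N(F)$ is also given by Eq. (8).

For $k=0$ the only admissible weight is zero, so the corrected test simply tests Eq. (1). If $\lambda_0$ and $\zeta$ are linearly independent, no use of higher moments or full distributions improves on it to leading order. Starting from $\alpha=1$, even infinitely many additional matched copies of Y gain only a factor of two.

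### No panel can remove the unpredictable part of extrinsic noise

Call network (6) a *cascade* if

$$u=\sqrt F\,r,\qquad \tilde z=h*\tilde x+e. \tag{9}$$

Here $h\in L^1(0,\infty)$ is the response of Z to X, and its Laplace transform satisfies $H(1)\neq0$. The noise $e$ is independent of $(r,M)$ and has variance $\sigma^2>0$. Thus Z may lie any number of steps downstream of X. The cascade has no feedback onto X, but the experimenter does not know this.

Write $\mathrm{Cov}(r(t),r(0))=\int e^{i\omega t}\mu(d\omega)$, and let $S(\omega)\,d\omega/2\pi$ be the absolutely continuous part of $\mu$. Define

$$G=\frac12\exp\int\log S\,d\Pi,\qquad \Pi(d\omega)=\frac{d\omega}{\pi(1+\omega^2)}, \tag{10}$$

with $G=0$ if the integral is $-\infty$. Our main result identifies $G$ as the limit of the method.

**Theorem 2:** fix a cascade.

1. Suppose $G>0$, and that in each cell we observe $\tilde x$, $\tilde z$ and the entire past of $u$ without error. For all sufficiently large $F$ there is a null network with the following property. Distinguishing the cascade from it is equivalent to deciding whether standard bivariate normal samples have correlation $0$ or $-1/\sqrt{FG}$. Consequently every valid test needs at least

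$$(1-o(1))\,KGF \tag{11}$$

cells as $F\to\infty$. This bound holds uniformly over all panels.

2. For every $G\ge0$, the constant is exact:

$$\inf_{\text{finite panels}}\ \limsup_{F\to\infty}\frac{N(F)}F=KG.$$

The constant has a direct meaning. Consider the transcription signal averaged over the next lifetime, $\int_0^\infty e^{-t}r(t)\,dt$. Its variance, multiplied by $F/\langle x\rangle$, is the usual extrinsic noise $\eta_{xy}$. When $\mu$ has a density, this variance is $\frac12\int S\,d\Pi$, an arithmetic mean of the spectrum.

The corresponding geometric mean $G$ is the variance that remains after the best forecast from the past of $r$ (Materials and Methods). Writing $\eta_{\rm unp}=FG/\langle x\rangle$ for this unpredictable noise and $\eta_{\rm int}=1/\langle x\rangle$, the limit for $G>0$ reads

$$N\simeq K\,\frac{\eta_{\rm unp}}{\eta_{\rm int}}.$$

The leading term does not involve $h$ or $\sigma$. A stronger interaction cannot lower it, and adding a perfectly regular oscillation to $r$ does not raise it.

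The null network in Theorem 2 reverses the causal story. In it, Z reads an upstream set point, and negative feedback forces X to follow that set point. The feedback adjusts the transcription rate, but the adjustments are concealed in its unpredictable fluctuations. The history of $u$ then has exactly the same distribution as in the cascade.

### One additional reporter can nearly reach the limit

Let $r$ have autocovariance $e^{-|t|/\tau}$. Let Z be a direct target with the same lifetime as X, so that $H(s)\propto1/(s+1)$. Add a single reporter with half that lifetime, $\beta_1=2$. The admissible corrections are the multiples of $4\tilde w_0-3\tilde w_1$.

Theorems 1 and 2 give the following values of $\lim_{F\to\infty}N(F)/(KGF)$ (SI Sec. 5).

| Design | Cells needed, relative to the limit |
|---|---|
| X and Y only | $(1+1/\alpha)(2+4\tau)$ |
| X, Y and the extra reporter | $(1+1/\alpha)\dfrac{10+24\tau}{9+18\tau}$ |
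| Infimum over all panels | $1$ |

The fraction in the second row is below $4/3$ for every $\tau$. At equal $\alpha$, the extra reporter saves a factor of about 4.8 when $\tau=1$ and about 32 when $\tau=10$. The saving grows without bound as the extrinsic noise becomes slower.

### The lower bounds carry over to discrete networks at large abundances

Each lower bound above is proved with a single null network of the form

$$u(t)=u^*(t)+\int_{-\infty}^t\varphi(t-s)\,dM(s),\qquad \varphi\in L^2(0,\infty), \tag{12}$$

where $(u^*,\tilde z)$ is independent of $M$. Such networks can be realized with discrete molecules.

**Proposition 3:** fix a finite panel, $F$ and $N$. Suppose that no level-$a$ test of the null (12) has power $1-b$ against network (6) with $N$ cells. Take any sequence of reaction networks with $\langle x\rangle=\Omega\to\infty$ and $\langle z\rangle\propto\Omega$ whose scaled snapshots converge in distribution to that of (6). Suppose each scaled measurement has an independent Gaussian error of fixed positive variance, however small.

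Then, for large $\Omega$, no test on $N$ cells has both power $1-b$ against this sequence and level $a$ in all stationary networks (2) in which X does not affect Z.

## Discussion

In the regime studied here, the loss of power under extrinsic noise has two causes. One is the use of a single reporter lifetime, and it can be removed by design. The other is that unpredictable transcription can conceal feedback, and for cascades no panel removes it.

The second cost is due entirely to allowing unknown feedback. If feedback is known to be absent, all weights are permitted, and large panels make $d$ arbitrarily small for any cascade (SI Sec. 3).

### Proposed experimental tests

A natural experiment would add a transcriptional reporter with a shortened, measured lifetime to a circuit with slow extrinsic fluctuations. Eq. (3) gives a consistency check that does not involve Z. For $\beta_1=2$ it predicts

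$$4(\eta_{xw_0}-\eta_{yw_0})=3(\eta_{xw_1}-\eta_{yw_1}).$$

The weights can be fitted by constrained least squares on a separate set of cells. This does not affect validity, because every admissible choice satisfies Eq. (4).

### Limitations of this study

The optimality results take large abundances first and large $F$ second. We have not proved them for small copy numbers or for strongly non-Gaussian extrinsic noise. Theorem 2 concerns cascades. With confounding or feedback in the true network, our lower bound is that of Theorem 1, which needs its linear independence condition.

We assume known lifetime ratios, and we do not model translation, maturation or cell division. The bounds cover reporters of the promoter of X. They do not cover time-lapse recordings of X or Z, or reporters of other promoters.

## Materials and Methods

### Prediction theory

Let $\mathcal H_T$ be the closed linear span of $r(t)$, $t\le T$. We use the Szegő–Kolmogorov–Krein theorem and the Wold decomposition [10, Ch. XII]. If $G=0$, then $\mathcal H_T$ does not depend on $T$. If $G>0$, then

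$$r(t)=\int_{-\infty}^to(t-s)\,dB(s)+r_{\rm det}(t),\qquad \int_0^\infty e^{-t}o(t)\,dt=\sqrt{2G}.$$

Here $o\in L^2(0,\infty)$, and $B$ is a standard Brownian motion independent of $r_{\rm det}$. The space $\mathcal H_T$ is spanned by all of $r_{\rm det}$ and the increments of $B$ up to time $T$.

For $G>0$, the forecast error of $\int_0^\infty e^{-t}r(t)\,dt$ is therefore $\sqrt{2G}\int_0^\infty e^{-s}dB(s)$, which has variance $G$. Forecasts of such discounted averages are familiar in econometrics [11]. The variable $J=\sqrt2\int_{-\infty}^0e^s\,dB(s)$ lies in $\mathcal H_0$ and satisfies

$$\mathrm{Var}\,J=1,\qquad \mathrm{Cov}(J,r(-t))=2\sqrt G\,e^{-t}\quad(t\ge0). \tag{13}$$

### Analytic filters

We use two facts about the half-plane $\mathrm{Re}\,s>0$ [12, Ch. 8].

* Every bounded analytic $Q$ satisfies $\int Q(i\omega)\,d\Pi=Q(1)$.
* Let $p\ge0$ be even, bounded and square integrable on the line, with $\log p\in L^1(\Pi)$. Then there is a bounded analytic (outer) function $\psi$ with $|\psi(i\omega)|=p(\omega)$ almost everywhere and $\psi(1)=\exp\int\log p\,d\Pi$. It is the Laplace transform of a real function in $L^2(0,\infty)$.

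Write $\|Q\|^2=\int|Q(i\omega)|^2d\Pi$, and write $Qm$ for $m$ passed through the real filter with transfer function $Q$. Since $m$ has spectral measure $\Pi$,

$$\mathrm{Var}(Qm)=\|Q\|^2,\qquad \mathrm{Cov}(Qm,m)=Q(1). \tag{14}$$

### Testing nearby Gaussian distributions

**Lemma 1:** let $C_0,C_1$ be covariance matrices of fixed size that tend to the identity. Suppose $\frac N2\mathrm{tr}\big((C_1-C_0)^2\big)\to t^2$, with $t>0$. With $N$ centred Gaussian samples, the best level-$a$ test of $C_0$ against $C_1$ has power tending to $\Phi(t-\Phi^{-1}(1-a))$. This is below $1-b$ if $t^2<K$.

*Proof.* Choose coordinates $\xi_i$ in which $C_0=I$ and $C_1=\mathrm{diag}(1+\epsilon_i)$. Then $\epsilon_i\to0$ and $N\sum_i\epsilon_i^2\to2t^2$. The Neyman–Pearson statistic is the sum over samples of $\sum_i\epsilon_i\xi_i^2/(1+\epsilon_i)$. Under both hypotheses it is asymptotically normal by Lyapunov's theorem, with variance tending to $4t^2$. The difference of its two means tends to $2t^2$. ∎

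## Supplementary Information

### 1. Proofs of Propositions 1 and 2

Put $\Delta=x-y/\alpha$ and $\alpha_0=1+\alpha$. Stationarity gives $\langle x\rangle=\langle R\rangle$, $\langle\Delta\rangle=0$ and $\langle w_j\rangle=\alpha_j\langle R\rangle/\beta_j$.

The drift of $\Delta$ is $-\Delta$. The drift of $\Delta w_j$ is

$$\alpha_jR\Delta-(1+\beta_j)\Delta w_j,$$

plus a term from reactions that change both factors. This term is absent for $j\ge1$. For $j=0$ it equals $(R+x)-(\alpha R+y)/\alpha=\Delta$, which has mean zero.

Finite second moments give $\Delta w_j$ finite expected variation on bounded intervals, so its mean drift vanishes. Thus $\langle\Delta w_j\rangle=\alpha_j\langle\Delta R\rangle/(1+\beta_j)$. Dividing by $\langle x\rangle\langle w_j\rangle$ gives Eq. (3), and Eq. (4) follows. ∎

For Proposition 2, the product in question is $\Delta V/\Omega^2$, where

$$V=\Omega\Big[\frac z{\langle z\rangle}-1-\sum_jc_j\Big(\frac{w_j}{\langle w_j\rangle}-1\Big)\Big].$$

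Given $\theta$, the births of X and of the reporters are independent Poisson processes with intensities proportional to $\Omega$. Mark each molecule with its lifetime and, for X, with its Z offspring. Given a molecule's life span, its offspring surviving at time zero are Poisson with mean at most $\ell/\gamma$. Campbell's formula then shows that all conditional cumulants of the abundances are $O(\Omega)$, uniformly in $\theta$.

Also $\langle\Delta\mid\theta\rangle=0$ and $\langle\Delta x\rangle=\Omega$. Balancing the drift of $\Delta z$ gives $\langle\Delta z\rangle=\ell\Omega/(1+\gamma)$. Hence $\langle\Delta V\rangle=\gamma\Omega/(1+\gamma)$ for all admissible weights.

If $c=0$, the conditional mean of $V$ is a sinusoid in $\theta$ with amplitude proportional to $\Omega$. Its product with $\Delta$ has second moment of order $\Omega^3$. The rest of $\Delta V$ has second moment $O(\Omega^2)$, by the cumulant bounds and the Cauchy–Schwarz inequality. This proves the first claim.

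A correction has transfer function $\sum_jc_j\beta_j/(s+\beta_j)$, and admissibility says that it vanishes at $s=1$. For $k=2$ the admissible transfer functions are therefore

$$\frac{(s-1)(p_0+p_1s)}{(s+1)(s+\beta_1)(s+\beta_2)},\qquad p_0,p_1\in\mathbb R.$$

These take every complex value at $s=i\omega$. We can thus make $\langle V\mid\theta\rangle=0$, and then $\langle\Delta^2V^2\rangle=O(\Omega^2)$. ∎

### 2. Proof of Theorem 1

Let $D=\tilde x-\tilde y=m-n_0$, with variance $s_D^2=1+1/\alpha$. In any linear network, $m(0)-e^{-t}m(-t)$ is independent of $u(-t)$. Hence

$$\mathrm{Cov}(m,u(-t))=e^{-t}\,\mathrm{Cov}(m,u). \tag{15}$$

Moreover $\tilde w_0=L_1u+(m+\alpha n_0)/(1+\alpha)$, and the last term is uncorrelated with $D$. Therefore

$$\mathrm{Cov}(D,\tilde w_j)=g_j\,\mathrm{Cov}(m,u),\qquad j=0,\dots,k. \tag{16}$$

*Upper bound.* In a null network, $D$ and $\tilde z-\sum c_j\tilde w_j$ are uncorrelated and jointly Gaussian, so Pearson's test has level $a$. If the second variable is constant, we do not reject.

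In network (6) their correlation is

$$\rho=\frac{v}{s_D\sqrt{Fd^2+\text{const}}}.$$

If $d=0$, this is a nonzero constant and boundedly many cells suffice. If $d>0$ and $N/F$ has a positive limit, the sample correlation $\hat\rho$ satisfies $\sqrt N(\hat\rho-\rho)\Rightarrow\mathcal N(0,1)$. The limiting power crosses $1-b$ at $N\rho^2=K$, which is Eq. (8).

*Lower bound.* Consider the null networks

$$u=\sqrt F\,r+\kappa m,\qquad \tilde z=\sqrt F\,\zeta,\qquad \kappa\in\mathbb R.$$

We choose the least favourable $\kappa$, as is usual for a nuisance parameter [13].

A snapshot is equivalent to $(D,T)$, where $T=(\tilde w_0,\dots,\tilde w_k,\tilde z)$. Let $\Sigma$ be the covariance matrix of $(\lambda_0,\dots,\lambda_k,\zeta)$, which is invertible by assumption. In both the causal and the null network, $\mathrm{Cov}(T)=F\Sigma+O(1)$. By Eq. (16), their vectors $\mathrm{Cov}(D,T)$ do not depend on $F$ and differ by

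$$\delta=\big((\kappa_0-\kappa)g_0,\dots,(\kappa_0-\kappa)g_k,\ v\big),\qquad \kappa_0=\mathrm{Cov}(m,u^\circ).$$

The covariance matrices $C_0,C_1$ of $\big(D/s_D,(F\Sigma)^{-1/2}T\big)$ thus tend to the identity, and

$$\tfrac12\mathrm{tr}\big((C_1-C_0)^2\big)=\frac{\delta^{\mathsf T}\Sigma^{-1}\delta}{s_D^2F}+O(F^{-2}).$$

Let $c$ minimize Eq. (7), and put $\mathbf c=(-c_0,\dots,-c_k,1)$. The Lagrange condition says that the first $k+1$ entries of $\Sigma\mathbf c$ are proportional to $(g_j)$. By admissibility, the last entry equals $\mathbf c^{\mathsf T}\Sigma\mathbf c=d^2$.

We can therefore choose $\kappa$ so that $\delta=(v/d^2)\Sigma\mathbf c$. Then $\delta^{\mathsf T}\Sigma^{-1}\delta=v^2/d^2$. By Lemma 1, $\lfloor\vartheta F\rfloor$ cells are insufficient for large $F$ whenever $0<\vartheta<Ks_D^2d^2/v^2$. Fewer cells cannot do better. ∎

### 3. What panels can cancel

Let $\mathcal U\subset\mathcal H_0$ be the closure of all admissible combinations $\sum c_j\lambda_j$, over all finite panels.

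**Lemma 2:** the orthogonal complement of $\mathcal U$ in $\mathcal H_0$ is spanned by $J$ if $G>0$, and is zero if $G=0$.

*Proof.* For $V\in\mathcal H_0$, put $\Gamma(t)=\mathrm{Cov}(V,r(-t))$ for $t\ge0$. This function is bounded and continuous, and it determines $V$.

Orthogonality to $\mathcal U$ means that

$$\frac{1+\beta}{\beta}\,\mathrm{Cov}(V,L_\beta r)=(1+\beta)\int_0^\infty e^{-\beta t}\,\Gamma(t)\,dt$$

does not depend on $\beta>0$. By uniqueness of Laplace transforms, this is equivalent to $\Gamma(t)=\Gamma(0)e^{-t}$. For $G>0$, Eq. (13) finishes the proof.

For $G=0$, let $V'$ be $V$ shifted back by one time unit. Then $V-e^{-1}V'$ is orthogonal to $\mathcal H_{-1}=\mathcal H_0$, so it is zero. Since $V$ and $V'$ have equal variances, $V=0$. ∎

In a cascade, $\zeta=h*L_1r$ lies in $\mathcal H_0$, and $v=H(1)$ by Eq. (14). For $G>0$, Eq. (13) gives $\mathrm{Cov}(\zeta,J)=H(1)\sqrt G$. So for every $G\ge0$,

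$$\inf_{\text{panels}}d^2=H(1)^2G.$$

As $d$ does not depend on $\alpha$, Theorem 1 with $\alpha\to\infty$ gives the upper bound in part 2 of Theorem 2. The matching lower bound is trivial for $G=0$ and follows from part 1 otherwise.

If feedback is excluded, Eq. (16) vanishes and all weights give valid tests. The same Laplace argument shows that unrestricted combinations are dense in $\mathcal H_0$, as claimed in the Discussion.

### 4. Construction of the null network in Theorem 2

The past of $u$ determines the past of $L_1u$. The observations are therefore equivalent to that past, the variable $m=\tilde x-L_1u$, and the residual

$$\varrho=\tilde z-h*L_1u-H(1)m.$$

In the cascade, $\varrho=(H-H(1))m+e$. By Eq. (14), the past of $u$, $m$ and $\varrho$ are mutually independent, and

$$\mathrm{Var}\,\varrho=V_0:=\|H-H(1)\|^2+\sigma^2.$$

We build a null network that reproduces all of this except one correlation.

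**Step 1: the feedback.** Since $G>0$, there are outer functions $\psi_n$ with $|\psi_n(i\omega)|^2=\min(1,nS(\omega))$. Dominated convergence gives $\psi_n(1)\to1$, so

$$\|\psi_n-1\|^2\le2-2\psi_n(1)\to0.$$

The function $H$ is bounded and $\sigma^2>0$. For a fixed large $n$, the function $\psi=\psi_n/\psi_n(1)$ therefore satisfies

$$\psi(1)=1,\qquad 2|\psi(i\omega)|^2\le CS(\omega),\qquad \|H\psi-H(1)\|^2<V_0, \tag{17}$$

where $C$ does not depend on $F$.

Let $\varphi\in L^2(0,\infty)$ have Laplace transform $-\sqrt2\,\psi$, and put $f(t)=\int_{-\infty}^t\varphi(t-s)\,dM(s)$. This process has spectral measure $2|\psi|^2d\omega/2\pi$. Furthermore

$$L_1f=-\psi m,\qquad \mathrm{Cov}(m,f(-t))=-2e^{-t}\quad(t\ge0). \tag{18}$$

**Step 2: the upstream signal.** For $F>C$, let $u^*$ be a centred stationary Gaussian process, independent of $M$, with spectral measure

$$F\mu-2|\psi|^2\frac{d\omega}{2\pi}\ \ge\ (F-C)S\,\frac{d\omega}{2\pi}.$$

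Set $u=u^*+f$. Its spectral measure is $F\mu$, so it has the same law as in the cascade.

**Step 3: the component Z.** Let $\xi=(H\psi-H(1))m$, evaluated at time zero. Comparing spectral measures gives, for all finite sums,

$$\mathrm{Var}\sum_i a_if(t_i)\le\frac C{F-C}\,\mathrm{Var}\sum_i a_iu^*(t_i).$$

Hence $\sum a_iu^*(t_i)\mapsto-\mathrm{Cov}\big(\xi,\sum a_if(t_i)\big)$, for $t_i\le0$, is a well-defined bounded linear functional. The Riesz theorem gives a variable $\chi$ in the closed span of the past of $u^*$ such that

$$\mathrm{Cov}(\chi,u^*(t))=-\mathrm{Cov}(\xi,f(t))\quad(t\le0),\qquad \mathrm{Var}\,\chi\le\frac{C}{F-C}\mathrm{Var}\,\xi. \tag{19}$$

By Eq. (17), $\mathrm{Var}\,\xi+\mathrm{Var}\,\chi<V_0$ for large $F$. Let $e'$ be an independent Ornstein–Uhlenbeck process whose variance makes up the difference. Extend $\chi$ to a process by time shifts, and define

$$\tilde z=h*L_1u^*+\chi+e'.$$

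This depends only on the past of $u^*$ and on independent noise. So X does not affect Z, and the network has the form (12).

**Step 4: comparison.** By Eq. (18), the residual in this network is $\varrho=\xi+\chi+e'$, with variance $V_0$. By Eq. (19) it is uncorrelated with the past of $u$. It is also uncorrelated with $m$, because $\mathrm{Cov}(\xi,m)=H(1)\psi(1)-H(1)=0$. Thus $\varrho$ has the same law in both networks and is independent of the other observations.

In both networks, compute $J$ from the past of $u/\sqrt F$ by the same linear functional. Put $q=-1/\sqrt{FG}$. In the null network, Eqs. (13) and (18) give

$$\mathrm{Cov}(m-qJ,\,u(-t))=-2e^{-t}-2q\sqrt{FG}\,e^{-t}=0.$$

Given the past of $u$, the variable $m$ therefore has law $\mathcal N(qJ,1-q^2)$ in the null network. In the cascade it has law $\mathcal N(0,1)$.

The likelihood ratio thus depends only on $(m,J)$. This pair is standard bivariate normal, with correlation $q$ in one network and $0$ in the other. This proves the equivalence, and Lemma 1 with $t^2=\lim N/(FG)$ gives Eq. (11).

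Finally, the measurements of any panel can be simulated from the past of $u$ by filtering it and adding independent noise. The bound therefore holds for all panels at once. ∎

### 5. Exponentially correlated noise

Put $\nu=1/\tau$, so that $S=2\nu/(\nu^2+\omega^2)$. We use

$$\int\frac{S}{\beta^2+\omega^2}\frac{d\omega}{2\pi}=\frac1{\beta(\beta+\nu)},\qquad \int\log(\nu^2+\omega^2)\,d\Pi=2\log(1+\nu).$$

The second identity gives $G=\nu/(1+\nu)^2$.

The ratio $d^2/v^2$ does not depend on the scale of $H$, so take $H=2/(s+1)$ and $v=1$. Then $\zeta$ has transfer function $2/(s+1)^2$, and $U=4\lambda_0-3\lambda_1$ has transfer function $2(1-s)/((1+s)(2+s))$. The first identity and its derivative in $\beta$ give

$$\mathrm{Var}\,\zeta=\frac{2(2+\nu)}{(1+\nu)^2},\qquad \mathrm{Var}\,U=\frac2{2+\nu},\qquad \mathrm{Cov}(\zeta,U)=\frac{4(3+\nu)}{3(1+\nu)(2+\nu)}.$$

Without the extra reporter, $d^2/G=\mathrm{Var}\,\zeta/G=2+4\tau$. With it,

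$$\frac{d^2}G=\frac1G\Big(\mathrm{Var}\,\zeta-\frac{\mathrm{Cov}(\zeta,U)^2}{\mathrm{Var}\,U}\Big)=\frac{24+10\nu}{18+9\nu}=\frac{10+24\tau}{9+18\tau}.$$

The functions $(s+1)^{-1}$, $(s+2)^{-1}$ and $(s+1)^{-2}$ are linearly independent, and $S>0$. So part 2 of Theorem 1 applies to both designs.

### 6. Proof of Proposition 3

We first construct stationary networks (2), with X not affecting Z, whose scaled snapshots converge in distribution to that of (12). We scale them with the same constants as the causal sequence. The limiting snapshot covariance is continuous in $\varphi\in L^2$. By a diagonal argument we may therefore assume that $\varphi$ is bounded and has compact support.

**Construction.** Supply $(u^*,\tilde z)$ as external signals. Let $z$ be the integer part of $\max\{0,\langle z\rangle(1+\tilde z/\sqrt\Omega)\}$, with $\langle z\rangle$ taken from the causal sequence.

Define $M_\Omega$ by $\sqrt{2\Omega}\,dM_\Omega=dx-(R-x)\,dt$, and let $t_0=\sup\{s<t:x(s)=0\}$. Set $R=\Omega+\sqrt\Omega\,u_\Omega$, where $u_\Omega(t)$ is

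$$u^*(t)+\int_{(t_0,t)}\varphi(t-s)\,dM_\Omega(s)$$

truncated to $[-\Omega^{1/4},\Omega^{1/4}]$. Between reactions this is a Lipschitz Volterra equation for $R$, so it has a unique solution.

Generate X by thinning a Poisson stream of candidate molecules, of rate $2\Omega$, with independent exponential lifetimes. There are times arbitrarily far in the past at which no candidate is alive. At those times $x=0$ and the feedback has no memory. Solving forward from them defines a stationary, non-anticipating solution.

**Convergence.** Since $|R-\Omega|\le\Omega^{3/4}$, the process $x$ lies between two constant-rate birth–death processes with means $\Omega\pm\Omega^{3/4}$. Hence $x/\Omega\to1$ in $L^1$. The probability that $x$ vanishes in a given bounded interval is exponentially small in $\Omega$.

The process $M_\Omega$ has martingale increments even when the whole external path is included in the initial information. Its jumps have size $(2\Omega)^{-1/2}$. Its predictable variation has rate $(R+x)/2\Omega$, which tends to 1 in $L^1$.

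A martingale with uniformly vanishing jumps, whose predictable variation at each time $t$ converges in probability to $t$, converges to Brownian motion [14, Thm. 7.1.4]. This also applies after conditioning on any external event of positive probability. The limit is therefore independent of the external signals.

Integrals of any fixed $\phi\in L^2$ against $dM_\Omega$ converge jointly to the corresponding Wiener integrals. This follows by approximating with step functions, since $\langle(\int\phi\,dM_\Omega)^2\rangle\le2\int\phi^2$.

In particular, $u^*(t)+\int_{-\infty}^t\varphi(t-s)\,dM_\Omega(s)$ has bounded second moment. The truncation and the cut-off at $t_0$ thus change it by $o(1)$ in $L^1$. It follows that all $L_{\beta_j}u_\Omega$, together with

$$\frac{x-\Omega}{\sqrt\Omega}=L_1u_\Omega+\sqrt2\int_{-\infty}^0e^s\,dM_\Omega(s),$$

converge jointly to their counterparts in Eq. (5). Given the history of all other components, the reporters are independent Poisson variables. Their central limit theorem supplies the noises $n_j$.

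**Transfer of the bound.** After adding the Gaussian measurement errors, convergence in distribution gives pointwise convergence of densities. By Scheffé's lemma it gives convergence in total variation. This holds for the causal and the null sequences, and for $N$ cells from each.

Suppose tests with level $a$ and power $1-b$ existed for arbitrarily large $\Omega$. Applied to the two linear networks, with simulated measurement errors, they would have level $a+o(1)$ and power $1-b-o(1)$. The Neyman–Pearson power is attained and is concave in the level, hence continuous at $a$. Some level-$a$ test of the linear null would then have power $1-b$, contrary to the hypothesis. ∎
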